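# The Optimal Variance of Approximate Gradient Coding in Privacy-Flexible Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In privacy-flexible federated learning, a fraction $c$ of each client's data may be copied to $d$ other clients. Makkonen, Niemelä, Hollanti and Kas Hanna bounded the resulting reduction in the variance caused by stragglers, for single-class clients with aligned gradients. We compute this variance exactly, for arbitrary labels and gradients, and find the sharp constant in their theorem. When the non-private data is representative, their code retains at least a fraction $(1-c)^2$ of the variance due to heterogeneity, whatever the value of $d$. We remove this term at the same cost, already for $d=1$. With $K$ examples per client and well-separated classes, the variance at a stationary point falls by a factor of order $K$. In a Gaussian model of aligned gradients, our code is exactly optimal among all codes whose messages are summed. In that model we also determine the asymptotic optimum over all unbiased single-round estimators, including nonlinear ones with unlimited communication.

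## I. Introduction

Federated learning (FL) trains a model on data that stays with the clients who collected it. This data is rarely identically distributed (IID) across clients, and some clients, called stragglers, fail to answer in each round. The two problems reinforce each other: if a class is concentrated at one client, a single dropout removes that class from the update.

Remedies for non-IID data act either on the algorithm or on the data. Among algorithmic methods, FedVARP [2] replaces missing updates by stored ones from earlier rounds. Among data-driven methods, FedCLG [3] removes the heterogeneity error of partial participation by using a gradient computed at the server, which holds a new population sample in each round.

Gradient coding handles stragglers by replicating data [4]–[6]. For straggling probability $p$ and replication $r$, Glasgow and Wootters [7] prove the normalized error lower bounds $p/(r(1-p))$ for fixed decoding and $p^r/(1-p^r)$ for general linear decoding. Song and Choi [8] optimize fixed coefficients, which may be negative on shared data. For $M$ gradients of norm at most one and $N$ equally reliable workers, their variance guarantee is $pM^2/((1-p)N)$. In these works, and in recent ones such as [9], the designer assigns all of the data.

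The closest work is that of Makkonen et al. [1], who introduced the *privacy-flexible* model, in which only a fraction $c$ of the data may be replicated. They weight all copies of an example equally, as in [6]. Their main result [1, Thm. 2] is a lower bound on the variance saved by sharing. It does not say how much could be saved.

This paper answers that question. Its starting point is that a non-private gradient can also stand in for the private gradients of its class. The owner therefore subtracts a multiple of its non-private gradients, and the clients holding the copies add it back. This is the difference estimator of survey sampling [10], which has also been applied to stochastic gradients [11]. Our contribution is to realize it as a gradient code when the stand-in is itself held by unreliable clients, and to prove matching lower bounds.

1. Theorem 1 gives the exact variance of a family of codes containing that of [1]. It sharpens [1, Thm. 2] and shows how to cancel the heterogeneity term.
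2. Theorem 2 gives a code, still with one vector per client, in which the error due to lost copies decays like $p^d$ instead of $1/d$.
3. Theorem 3 determines the optimal variance in a Gaussian model: exactly for summed messages, and asymptotically for arbitrary estimators.

Our codes need no data at the server and no stored gradients.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$. A bar, or "avg", denotes an arithmetic mean. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. Throughout, $N\ge3$, $1\le d\le N-1$, $0<c\le1$, $0<p<1$, and
$$q=1-p,\qquad \nu=\frac N{N-1},\qquad \rho_k=\frac{p^k}{1-p^k}.$$
Note that $\rho_d/\rho_1=p^{d-1}/(1+p+\dots+p^{d-1})\le\min\{p^{d-1},1/d\}$.

### B. System Model

There are $N$ clients and $M$ labeled examples. A *cell* is the set of examples with a given owner and label. As in [1], exactly a fraction $c$ of each cell is non-private. In an offline phase, each non-private example is copied to at most $d$ other clients. In each round, client $i$ responds ($I_i=1$) with probability $q$, independently across clients and rounds.

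Fix a model $\beta$. Let $g_j$ be the gradient of example $j$, and let $g=\sum_jg_j$. Let $U_i$ and $P_i$ be the sums of the non-private and private gradients owned by client $i$, and let $G_i=U_i+P_i$. Define
$$Q=\sum_i\|G_i\|^2,\qquad H=\sum_i\Big\|G_i-\frac gN\Big\|^2,\qquad W=\sum_{\text{cells }\mathcal C}\frac{|\mathcal C|}{|\mathcal C|-1}\sum_{j\in\mathcal C}\|g_j-\bar g_{\mathcal C}\|^2,$$
where cells with fewer than two examples contribute zero. Thus $H=Q-\|g\|^2/N$ measures heterogeneity between clients, and $W$ measures dispersion within classes.

An estimator $\hat g$ must be unbiased for every outcome of the offline phase. We write $V$ for its variance, averaged over the offline phase. Without sharing, the estimator $\sum_iI_iG_i/q$ has variance $V_0=\rho_1Q$.

In the *single-class setting*, each client owns the $K$ examples of one class, so $M=NK$. Put
$$S_1=2\sum_i\langle P_i,U_i\rangle,\quad D_1=2\sum_{i\ne k}\langle P_i,U_k\rangle,\quad S_2=\sum_i\|U_i\|^2,\quad D_2=\sum_{i\ne k}\langle U_i,U_k\rangle.$$
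In this setting, [1, Thm. 2] assumes
$$S_1\ge\max\{0,D_1\},\qquad S_2\ge\max\{0,D_2\},\tag{1}$$
and states that the equal-weight code satisfies
$$V_0-V\ge\rho_1\frac{d-1}{d+1}(S_1+S_2).\tag{2}$$

Our basic formulas hold for every split into private and non-private data. To interpret them, we call the split *representative* if the non-private part of each cell is a uniformly random subset of the prescribed size, independently across cells. We write $V_{\rm rep}$ for the average of $V$ over such a split. Some link between the two parts is needed for any gain: if the only nonzero gradient is private, every linear unbiased estimator has variance at least $V_0$.

## III. Proposed Scheme

### A. Randomized Data Sharing

Each client has $n\ge2$ destinations and sends each non-private example to $r$ of them. Clients act independently, using one of three rules. Each rule has an associated quantity $\Omega$.

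- **Bulk.** One uniformly random $r$-set receives all of the client's non-private data. Here $\Omega=\sum_i\|U_i\|^2$.
- **Independent.** Each example gets its own uniformly random $r$-set. Here $\Omega=\sum_{j\text{ non-private}}\|g_j\|^2$.
- **Balanced.** The non-private part of each cell is shuffled and cut into $n$ equal blocks. Block $k$ goes to destinations $k,\dots,k+r-1$ modulo $n$. Here $\Omega$ is $W$ computed on the non-private examples alone.

The first two rules are the two readings of the placement in [1]. The third requires $n$ to divide the non-private cell sizes. None requires a client to know the label counts of another.

Let $U_{ik}$ be the sum of the gradients of the examples that client $i$ sends to destination $k$.

### B. Approximate Gradient Coding

Both of our codes have a parameter $\alpha\ge0$. We write
$$\lambda=c\alpha,\qquad R_i=G_i-\alpha U_i.$$

In the *sum code*, the destinations are the other $n=N-1$ clients, and $r=d$. The messages and the estimator are
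$$f_k=\frac1q\Big(R_k+\frac\alpha d\sum_{i\ne k}U_{ik}\Big),\qquad\hat g=\sum_kI_kf_k.$$
The choice $\alpha=0$ ignores the copies, and $\alpha=d/(d+1)$ is the code of [1]. Changing $\alpha$ does not change which data is shared, how many gradients are computed, or the message length. The next two results are proved in Appendix A.

**Theorem 1.** *For all label distributions, gradients and splits, and for each placement rule, the sum code is unbiased and*
$$V=\rho_1\Big[\sum_k\big\|G_k-\alpha\nu(U_k-\bar U)\big\|^2+\alpha^2\Big(\frac1d-\frac1{N-1}\Big)\Omega\Big].\tag{3}$$
*For a representative split,*
$$V_{\rm rep}=\rho_1\Big[\frac{\|g\|^2}N+(1-\nu\lambda)^2H+\nu\lambda^2\frac{1-c}cW+\alpha^2\Big(\frac1d-\frac1{N-1}\Big)\mathbb E\Omega\Big].\tag{4}$$
*Under balanced placement, the last two terms in the bracket sum to $\lambda^2\gamma_{\rm sum}W$, where $\gamma_{\rm sum}=\frac{d+1}{cd}-\nu\ge0$.*

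**Corollary 1.** *Let $\alpha=d/(d+1)$ and $u=1/(N-1)$. Suppose that (1) holds and that $\Omega\le S_2$, which is automatic under bulk placement. Then*
$$V_0-V\ge\rho_1C\,(S_1+S_2),\qquad C=\alpha\big(1-2u+\alpha u(1+u)\big).$$
*The constant $C$ is best possible. It is at least $(d-1)/(d+1)$, with strict inequality whenever $d<N-1$.*

Unlike (2), this bound is nontrivial at $d=1$. Under independent placement, some condition on $\Omega$ is necessary, even for (2). Indeed, suppose that $d<N-1$, all $P_i$ and $U_i$ vanish, and some non-private gradient is nonzero. Then (1) holds, but (3) gives $V>0=V_0$.

The larger gain comes from changing $\alpha$. Equal weights give $\nu\lambda\le c$, so (4) implies
$$V_{\rm rep}\ge\rho_1(1-c)^2H\qquad\text{for the code of [1] and every }d.\tag{5}$$
The choice $\alpha=1/(\nu c)$ instead cancels $H$, and requires no knowledge of the gradients. If all $\|g_j\|\le1$, then $W\le2M$, and independent placement has $\mathbb E\Omega\le cM$. This choice therefore gives
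$$V_{\rm rep}\le\rho_1\Big(\frac{\|g\|^2}N+\frac{3M}c\Big)\qquad\text{for every label distribution and every }d\ge1.\tag{6}$$

For example, consider a stationary point in the single-class setting at which each class-mean gradient has norm at least $a$. Then $H\ge a^2MK$, so the variance improves on that of [1] by a factor of at least $a^2(1-c)^2cK/3$. The guarantee of [8] is also of order $\rho_1MK$.

### C. Decoding by Groups

A decoder that adapts to the straggling pattern can reduce both the coefficient of $\|g\|^2$ and the term $1/d$ in (4). We use groups, as in fractional repetition codes [4], [5]. The difficulty is that each group member must also carry its own private residual in the same message.

Fix $m\ge2$ with $md\le N$, and put $\varepsilon=md/N$. Choose disjoint groups $\mathcal H_1,\dots,\mathcal H_m$ of $d$ clients uniformly at random, and let $\mathcal H$ be their union. The destinations are these $n=m$ groups, and $r=1$. Every member of a group stores all examples sent to that group, so each example is copied at most $d$ times.

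Put $B_k=\alpha\sum_iU_{ik}$. In the *group code*, client $i$ sends
$$f_i=R_i+B_k/d\quad\text{if }i\in\mathcal H_k,\qquad f_i=R_i\quad\text{if }i\notin\mathcal H.$$
Let $s_k$ be the number of responders in $\mathcal H_k$, and let $J_k=\mathbf 1\{s_k\ge1\}$. With the convention $0/0=0$, the server computes
$$w_k=\frac{mJ_k}{(1-p^{md})\sum_lJ_l},\qquad \hat g=\sum_kw_k\frac{d\sum_{i\in\mathcal H_k}I_if_i}{s_k}+\frac{\bar w}q\sum_{i\notin\mathcal H}I_if_i.\tag{7}$$
The following theorem is proved in Appendix B.

**Theorem 2.** *For all label distributions, gradients and splits, and for each placement rule, the group code is unbiased and*
$$V\le\rho_{md}\|g\|^2+\Gamma\Big[\rho_1\sum_i\|R_i\|^2+\rho_d\alpha^2\Omega\Big].\tag{8}$$
*The constant $\Gamma=\Gamma(N,m,d,p)$ is at most $12$ if $p^{md}\le1/2$ or $md=N$. For fixed $p$ and $d$, it tends to $1$ as $m\to\infty$ and $m/N\to0$. For a representative split and balanced placement,*
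$$V_{\rm rep}\le\rho_{md}\|g\|^2+\Gamma\rho_1\big[(1-\lambda)^2Q+\lambda^2\gamma_{\rm grp}W\big],\qquad\gamma_{\rm grp}=\frac{1-c+\rho_d/\rho_1}c.\tag{9}$$

The total number of copies is no larger than in [1], but they are stored by a fraction $\varepsilon$ of the clients. Taking $md=N$ spreads this load over all clients, while small $\varepsilon$ gives the sharper constant.

During training, the iterates depend on the offline randomness. The minimizer does not, so the variance bounds yield a convergence guarantee, proved in Appendix D.

**Corollary 2.** *Suppose that the total loss is $\mu$-strongly convex with minimizer $\beta^*$, and that each $g_j$ is Lipschitz in $\beta$. For either code and a representative split, the iteration $\beta_{t+1}=\beta_t-\hat g(\beta_t)/(\mu t)$ satisfies*
$$\limsup_{t\to\infty}\,t\,\mathbb E\|\beta_t-\beta^*\|^2\le V_{\rm rep}(\beta^*)/\mu^2.$$

### D. Optimality

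A *scheme* consists of a placement and an estimator. The placement is chosen independently of the gradients. It copies each non-private example to at most $d$ other clients and copies no private example. The estimator is any measurable function of the placement, the straggling pattern, an independent random seed, and the current gradients of the examples stored at responding clients. It must be unbiased for all values of the gradients.

A scheme is *sum-decoded* if $\hat g=\sum_kI_kf_k$, where $f_k$ depends only on the placement, the seed and the gradients stored at $k$. Neither definition requires linearity. Estimators that use earlier rounds, such as [2], are outside this class.

Consider the single-class setting with scalar gradients
$$g_j=\xi_i+\zeta_j\quad(j\text{ owned by }i),\qquad\xi_i\sim\mathcal N(0,\tau^2),\quad\zeta_j\sim\mathcal N(0,\sigma^2),$$
where all $\xi_i$ and $\zeta_j$ are independent, $\tau\ge0$ and $\sigma>0$. This models the premise of [1] that gradients align within a class. The *risk* $\mathcal R$ of a scheme is the expectation of $V$ in this model. Put
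$$Q_0=\mathbb EQ=M(K\tau^2+\sigma^2),\qquad W_0=\mathbb EW=M\sigma^2,$$
where $K\ge2$, and define
$$\Phi(\gamma)=\rho_1\frac{\gamma Q_0W_0}{Q_0+\gamma W_0},\qquad\gamma_*=\frac{1-c+p\rho_d/\rho_1}c.$$
The following theorem is proved in Appendix C.

**Theorem 3.**

*(a) Every sum-decoded scheme satisfies*
$$\mathcal R\ge\rho_1\Big(Q_0-\frac{Q_0^2}{\nu Q_0+\gamma_{\rm sum}W_0}\Big).$$
*If $N-1$ divides $cK$, the balanced sum code with $\lambda=Q_0/(\nu Q_0+\gamma_{\rm sum}W_0)$ attains equality.*

*(b) Every scheme satisfies $\mathcal R\ge\max\{\Phi(\gamma_*),\rho_NQ_0\}$.*

*(c) Fix $p,c,d$. Consider a sequence of instances with integers $m$ dividing $cK$ such that $m\to\infty$, $m/N\to0$ and $p^{md}Q_0/W_0\to0$. Then the optimal risk over all schemes is $(1+o(1))\Phi(\gamma_*)$. The balanced group code with $\lambda=Q_0/(Q_0+\gamma_{\rm grp}W_0)$ has risk at most $(1+o(1))\Phi(\gamma_{\rm grp})$.*

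Part (a) gives the largest variance reduction possible with the decoder of [1]. For $c<1$, the optimal $\lambda$ equals the equal-weight value $cd/(d+1)$ only when $\tau=0$, that is, when gradients within a class are uncorrelated. At $c=1$ and $\tau=0$, parts (a) and (b) reduce to the two bounds of [7] with replication $d+1$.

The bounds also constrain worst-case guarantees. If a scheme satisfies $V_{\rm rep}\le a_1\|g\|^2+a_2Q+a_3W$ for all gradients, then $(a_1+a_2)Q_0+a_3W_0\ge\Phi(\gamma_*)$ for all $Q_0\ge W_0>0$.

The scheme attaining $\Phi(\gamma_*)$ in (c) sends several vectors per client. The group code sends one, and for $c<1$,
$$\frac{\Phi(\gamma_{\rm grp})}{\Phi(\gamma_*)}\le\frac{\gamma_{\rm grp}}{\gamma_*}\le\min\Big\{\frac1p,\ 1+\frac{qp^{d-1}}{1-c}\Big\}.\tag{10}$$
Moreover, $\rho_{d+1}\le p\rho_d$. Hence, in the regime of (c), the group code with $d+1$ copies is asymptotically at least as good as every scheme with $d$ copies.

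## IV. Numerical Results

The table evaluates our formulas in the Gaussian model; it does not report training experiments. We take $N=10$, $c=0.2$, $d=3$ and $\tau=\sigma$. Each entry is a risk divided by the risk without sharing, a ratio that does not depend on $p$. The first row uses the mean of the right side of (2), with $\mathbb E(S_1+S_2)=c(2-c)Q_0-c(1-c)W_0$. The other rows use balanced placement.

| | $K=45$ | $K=450$ | $K=4500$ |
|---|---|---|---|
| Bound (2) | 0.822 | 0.820 | 0.820 |
| Equal weights, exact | 0.728 | 0.725 | 0.725 |
| Sum code with optimal $\alpha$ | 0.188 | 0.110 | 0.101 |

The last row tends to $1/N$. This limit comes from the term $\rho_1\|g\|^2/N$, which vanishes at stationary points and which the group code replaces by $\rho_{md}\|g\|^2$.

## V. Conclusion

Sharing a fixed representative fraction of the data once suffices to remove client heterogeneity from the straggler variance. The price is a term governed by the dispersion of individual gradients. In the Gaussian model, we determined the optimal variance exactly for sum decoding and asymptotically for unrestricted estimators. For one vector per client with an arbitrary decoder, we determined the asymptotic optimum only up to the factor (10), and its exact value remains open.

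## Appendix A: Proofs of Theorem 1 and Corollary 1

We use the standard formulas for sampling without replacement [10]. Given vectors $v_1,\dots,v_b$, put $\Sigma^2=\frac1{b-1}\sum_l\|v_l-\bar v\|^2$. The sum over a uniformly random $s$-subset has mean $s\bar v$ and variance
$$s(1-s/b)\Sigma^2.\tag{11}$$
For $s\ge2$, the sample variance of the subset has mean $\Sigma^2$.

**Lemma 1.** *Let $\delta=r/n$. Under each placement rule,*
$$\mathbb EU_{ik}=\delta U_i,\qquad\sum_{i,k}\mathbb E\|U_{ik}-\delta U_i\|^2=r(1-\delta)\Omega.$$
*For a representative split, the $U_i$ are independent, $\mathbb EU_i=cG_i$, and $\sum_i\operatorname{Var}U_i=c(1-c)W$. If the placement is also balanced, then $\mathbb E\Omega=cW$.*

*Proof.* Under the bulk rule, $U_{ik}$ is $U_i$ times a Bernoulli($\delta$) variable. Under the independent rule, it is a sum of gradients with independent Bernoulli($\delta$) coefficients. Under the balanced rule, it is a sum over independent uniform subsets, each containing a fraction $\delta$ of the non-private part of a cell, so (11) applies.

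In each case $\operatorname{Var}U_{ik}=\delta(1-\delta)\Omega_i$, where $\Omega_i$ is the contribution of client $i$ to $\Omega$. Summing over clients and destinations proves the first claim. The other claims are the sampling formulas applied to each cell. ∎

*Proof of Theorem 1.* Put $h_k=qf_k$. Since $\sum_{k\ne i}U_{ik}=dU_i$, we have $\sum_kh_k=g$ for every placement. Thus $\hat g$ is unbiased, and its variance given the placement is $\rho_1\sum_k\|h_k\|^2$.

By Lemma 1 and independence across clients,
$$\mathbb Eh_k=G_k-\alpha U_k+\frac\alpha{N-1}\sum_{i\ne k}U_i=G_k-\alpha\nu(U_k-\bar U),$$
$$\sum_k\operatorname{Var}h_k=\frac{\alpha^2}{d^2}\,d\Big(1-\frac d{N-1}\Big)\Omega.$$
This proves (3).

For a representative split, the vector $G_k-\alpha\nu(U_k-\bar U)$ has mean $g/N+(1-\nu\lambda)(G_k-g/N)$. The squared norms of these means sum to $\|g\|^2/N+(1-\nu\lambda)^2H$. The variances sum to
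$$\alpha^2\nu^2\Big(1-\frac1N\Big)c(1-c)W=\nu\lambda^2\frac{1-c}cW.$$
This proves (4). If $\mathbb E\Omega=cW$, the total coefficient of $\lambda^2W$ is
$$\nu\frac{1-c}c+\frac1c\Big(\frac1d-\frac1{N-1}\Big)=\frac{d+1}{cd}-\nu.$$
It is nonnegative because $c\le1$ and $d\le N-1$. ∎

*Proof of Corollary 1.* Direct expansion gives
$$2\nu\sum_k\langle P_k,U_k-\bar U\rangle=S_1-uD_1,\qquad \nu\sum_k\langle U_k,U_k-\bar U\rangle=\nu\sum_k\|U_k-\bar U\|^2=S_2-uD_2.$$
Hence (3) becomes
$$\frac{V_0-V}{\rho_1}=\alpha(S_1-uD_1)+(2\alpha-\alpha^2\nu)(S_2-uD_2)-\alpha^2\Big(\frac1d-u\Big)\Omega.$$
We have $\nu=1+u$, $u\le1/d$ and $\alpha\nu\le1$. By (1) and $\Omega\le S_2$, the right side is at least
$$\alpha(1-u)S_1+\Big[(2\alpha-\alpha^2\nu)(1-u)-\alpha^2\Big(\frac1d-u\Big)\Big]S_2.$$
The bracket equals $C$, because $\alpha(1+1/d)=1$. Also $C\le\alpha(1-u)$, because $\alpha\nu\le1$. This proves the bound.

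Equality holds under bulk placement when all $P_i=0$, $U_1=U_2\ne0$, and the other $U_i$ vanish. Finally, $C$ is strictly decreasing in $u\in[0,1/d]$ and equals $(d-1)/(d+1)$ at $u=1/d$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2.** *Let $n\ge2$, and let $J_1,\dots,J_n$ be independent indicators, each zero with probability $\theta\in(0,1)$. Put $s=\sum_kJ_k$, $\pi=1-\theta^n$, $w_k=nJ_k/(\pi s)$, and*
$$\kappa_n(\theta)=\frac n{(n-1)\pi^2}\,\mathbb E\Big[\frac{n-s}s;\ s\ge1\Big].$$
*For fixed vectors $v_1,\dots,v_n$, put $\Delta=\sum_k\|v_k-\bar v\|^2$. Then:*

*(i) Given $s\ge1$, the vector $\frac ns\sum_kJ_kv_k$ has mean $\sum_kv_k$ and variance $\pi\kappa_n(\theta)\Delta$.*

*(ii) The vector $\sum_kw_kv_k$ has mean $\sum_kv_k$ and variance $\frac{\theta^n}{1-\theta^n}\|\sum_kv_k\|^2+\kappa_n(\theta)\Delta$.*

*(iii) We have $\kappa_n(\theta)\le\frac{2n}{n-1}\frac\theta{1-\theta}$, and $\kappa_n(\theta)\to\frac\theta{1-\theta}$ as $n\to\infty$.*

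*Proof.* Given a value $s\ge1$, the set $\{k:J_k=1\}$ is a uniform $s$-subset. By (11), the vector in (i) then has mean $\sum_kv_k$ and variance $\frac n{n-1}\frac{n-s}s\Delta$. Averaging over $s$ gives (i). The law of total variance, applied to $\mathbf 1\{s\ge1\}$, gives (ii).

For (iii), the identity $(n-l)\Pr(s=l)=\frac\theta{1-\theta}(l+1)\Pr(s=l+1)$ yields
$$\mathbb E\Big[\frac{n-s}s;\ s\ge1\Big]=\frac\theta{1-\theta}\,\mathbb E\Big[\frac s{s-1};\ s\ge2\Big].$$
The last expectation is at most $2\Pr(s\ge2)$. Conditioning on the first index with $J_k=1$ shows that $\Pr(s\ge2)\le\pi^2$, which proves the inequality. As $n\to\infty$, we have $\pi\to1$ and $s\to\infty$ in probability, so bounded convergence gives the limit. ∎

*Proof of Theorem 2.* Fix the groups and the placement. Put
$$A_k=\sum_{i\in\mathcal H_k}R_i,\qquad A_0=\sum_{i\notin\mathcal H}R_i,$$
and let $\bar A,\bar B$ be means over $k\in[m]$. We decompose the variance by conditioning on $J=(J_1,\dots,J_m)$.

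*Variance of the conditional mean.* By Lemma 2(i), or trivially if $d=1$,
$$\mathbb E[\hat g\mid J]=\sum_{k=1}^mw_k\big(A_k+B_k+A_0/m\big).$$
The vectors in parentheses sum to $g$. Lemma 2(ii), with $\theta=p^d$, shows that $\hat g$ is unbiased and that
$$\operatorname{Var}\mathbb E[\hat g\mid J]=\rho_{md}\|g\|^2+\kappa_m(p^d)\sum_k\|A_k-\bar A+B_k-\bar B\|^2.$$

Now average over the placement, keeping the groups fixed. By Lemma 1, each $B_k-\bar B$ has mean zero, and $\sum_k\mathbb E\|B_k-\bar B\|^2=\alpha^2(1-1/m)\Omega$. Also $\kappa_m(p^d)\le4\rho_d\le4\rho_1/d$. The average is therefore at most
$$\rho_{md}\|g\|^2+\kappa_m(p^d)\alpha^2\Omega+4\rho_1\sum_{k=1}^m\frac{\|A_k\|^2}d.\tag{12}$$

*Mean of the conditional variance.* Given $J$, the groups and the clients outside $\mathcal H$ respond independently. Since $\mathbb E\bar w^2=1/(1-p^{md})$, the outside clients contribute
$$\frac{\rho_1}{1-p^{md}}\sum_{i\notin\mathcal H}\|R_i\|^2.\tag{13}$$

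Applying Lemma 2(ii) to the scalars $v_l=\mathbf 1\{l=k\}$, and then (iii), gives
$$\mathbb Ew_k^2=1+\rho_{md}+\Big(1-\frac1m\Big)\kappa_m(p^d)\le1+3\rho_d\le\frac3{1-p^d}.$$
If $d=1$, the groups contribute nothing. Otherwise, by Lemma 2(i) and (iii), group $k$ contributes
$$\mathbb E[w_k^2]\,(1-p^d)\,\kappa_d(p)\sum_{i\in\mathcal H_k}\Big\|R_i-\frac{A_k}d\Big\|^2\le12\rho_1\sum_{i\in\mathcal H_k}\Big\|R_i-\frac{A_k}d\Big\|^2.\tag{14}$$

*Combining the terms.* We have
$$\frac{\|A_k\|^2}d+\sum_{i\in\mathcal H_k}\Big\|R_i-\frac{A_k}d\Big\|^2=\sum_{i\in\mathcal H_k}\|R_i\|^2.$$
Hence the last term of (12) and the terms (14) total at most $12\rho_1\sum_{i\in\mathcal H}\|R_i\|^2$. Each client lies in $\mathcal H$ with probability $\varepsilon$. Adding (13) and averaging over the groups proves (8), with
$$\Gamma=\max\Big\{\frac{1-\varepsilon}{1-p^{md}}+12\varepsilon,\ \frac{\kappa_m(p^d)}{\rho_d}\Big\}.$$
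The stated properties of $\Gamma$ follow from Lemma 2(iii).

For a representative split, Lemma 1 gives
$$\mathbb E\sum_i\|R_i\|^2=(1-\lambda)^2Q+\lambda^2\frac{1-c}cW.\tag{15}$$
Together with $\mathbb E\Omega=cW$, this proves (9). ∎

## Appendix C: Proof of Theorem 3

Bounding the model-averaged variance of all unbiased estimators is an idea of Godambe and Joshi [12], who treated independent values. Here the gradients within a client are correlated, and the placement is also free.

### Reduction to linear estimators

Fix the placement, and assume that the risk is finite. Let $\omega$ consist of the straggling pattern and the seed. For each $\omega$, project $\hat g$ orthogonally, in $L^2$ of the Gaussian law, onto the span of $g_1,\dots,g_M$. Write the projection as $\sum_jz_j(\omega)g_j$. The coefficients are unique because $\sigma>0$.

The projection fixes $g$, so it does not increase the error. It commutes with averaging over $\omega$, so unbiasedness gives $\mathbb Ez_j=1$.

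Let $O$ be the set of examples stored at responding clients. By joint Gaussianity, each $g_j$ is a linear combination of $(g_l)_{l\in O}$ plus a centered variable independent of $(g_l)_{l\in O}$. That remainder is orthogonal to every square-integrable function of $(g_l)_{l\in O}$. The projection of $\hat g$ therefore lies in the span of $(g_l)_{l\in O}$, so $z_j=0$ for $j\notin O$.

For a client $i$, let averages run over its $K$ examples, and put
$$\bar z=\operatorname{avg}_jz_j,\qquad b_i=\mathbb E(\bar z-1)^2,\qquad e_i=\operatorname{avg}_j\mathbb E(z_j-\bar z)^2.$$
The risk of the projected estimator is
$$\sum_i\big[K^2\tau^2b_i+K\sigma^2(b_i+e_i)\big]=\frac1N\sum_i(Q_0b_i+W_0e_i).$$
It suffices to bound $Q_0b_i+W_0e_i$ for each client and each placement. We will use $Q_0\ge W_0$.

### Part (a)

Each $f_k$ is square-integrable, because with positive probability only client $k$ responds. Projecting each message gives $z_j=\sum_kI_ka_{jk}/q$, where $a_{jk}=0$ unless $k$ stores $j$. By Jensen's inequality, we may replace $a_{jk}$ by its mean over the seed. Then $\sum_ka_{jk}=1$.

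With $a_j=(a_{jk})_{k\in[N]}$ and $\bar a=\operatorname{avg}_ja_j$,
$$Q_0b_i+W_0e_i=\rho_1\big[(Q_0-W_0)\|\bar a\|^2+W_0\operatorname{avg}_j\|a_j\|^2\big].$$
Put $x_j=1-a_{ji}$ and $x=\operatorname{avg}_jx_j$. The entries of $a_j$ outside coordinate $i$ sum to $x_j$, and at most $d$ of them are nonzero. Moreover, $x_j=0$ for private $j$, so $\operatorname{avg}_jx_j^2\ge x^2/c$. Cauchy–Schwarz now gives
$$\|\bar a\|^2\ge(1-x)^2+\frac{x^2}{N-1}=1-2x+\nu x^2,$$
$$\operatorname{avg}_j\|a_j\|^2\ge\operatorname{avg}_j\Big[(1-x_j)^2+\frac{x_j^2}d\Big]\ge1-2x+\frac{d+1}{cd}x^2.$$
Therefore
$$Q_0b_i+W_0e_i\ge\rho_1\big[Q_0-2xQ_0+x^2(\nu Q_0+\gamma_{\rm sum}W_0)\big].\tag{16}$$
Minimizing over $x$ proves the lower bound.

The gradients of a client are exchangeable, so our codes have the same risk under a fixed split as under a representative one. In the model, $\mathbb E\|g\|^2=Q_0$ and $\mathbb EH=Q_0/\nu$. By Theorem 1, the risk of the balanced sum code is the right side of (16) at $x=\lambda$. This proves attainment.

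### Part (b)

Suppose that example $j$ of client $i$ is stored at $d_j\le d+1$ clients. Define
$$\psi_j=1-p^{-d_j}\,\mathbf 1\{\text{all clients storing }j\text{ straggle}\}.$$
Then $\mathbb E\psi_j=0$ and $\mathbb E\psi_j^2=1/\rho_{d_j}$. Since $z_j$ has mean one and vanishes on the indicated event, $\mathbb E[(z_j-1)\psi_j]=1$.

Put
$$\bar\rho=\operatorname{avg}_j\rho_{d_j},\qquad t_j=\rho_{d_j}/\bar\rho,\qquad\Psi=\operatorname{avg}_jt_j\psi_j,\qquad v=\mathbb E\Psi^2.$$
Then $\operatorname{avg}_jt_j=1$ and $\operatorname{avg}_j\mathbb E(t_j\psi_j-\Psi)^2=1/\bar\rho-v$. Two applications of Cauchy–Schwarz give
$$\begin{aligned}
1&=\mathbb E[(\bar z-1)\Psi]+\operatorname{avg}_j\mathbb E[(z_j-\bar z)(t_j\psi_j-\Psi)]\\
&\le\sqrt{b_iv}+\sqrt{e_i(1/\bar\rho-v)}\\
&\le(Q_0b_i+W_0e_i)^{1/2}\Big(\frac v{Q_0}+\frac{1/\bar\rho-v}{W_0}\Big)^{1/2}.
\end{aligned}\tag{17}$$

The owner stores all of its examples, so $\mathbb E[\psi_j\mid I_i]=1-(1-I_i)/p$ for every $j$. The same then holds for $\Psi$, and Jensen's inequality gives $v\ge q/p=1/\rho_1$.

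Private examples have $d_j=1$, so
$$\bar\rho\ge(1-c)\rho_1+c\rho_{d+1}=\rho_1\Big(1-c\,\frac{1-p^d}{1-p^{d+1}}\Big)=\rho_1\frac{\gamma_*}{1+\gamma_*}.$$
The last equality uses $c(1+\gamma_*)=1+q\rho_d=(1-p^{d+1})/(1-p^d)$.

Since $Q_0\ge W_0$, the last factor in (17) is nonincreasing in $v$. Consequently,
$$\frac v{Q_0}+\frac{1/\bar\rho-v}{W_0}\le\frac1{\rho_1}\Big(\frac1{Q_0}+\frac1{\gamma_*W_0}\Big)=\frac1{\Phi(\gamma_*)}.$$
Thus $Q_0b_i+W_0e_i\ge\Phi(\gamma_*)$.

Finally, $\bar z$ has mean one and vanishes when no client responds. Hence $\mathbb E\bar z^2\ge1/(1-p^N)$, so $b_i\ge\rho_N$. This gives the second bound.

### Part (c)

The minimum over $\lambda$ of $\rho_1[(1-\lambda)^2Q_0+\lambda^2\gamma W_0]$ is $\Phi(\gamma)$, attained at $\lambda=Q_0/(Q_0+\gamma W_0)$. Also $\Phi(\gamma)\ge\rho_1W_0\gamma/(1+\gamma)$, while $\rho_{md}Q_0=o(W_0)$ by hypothesis. The claim about the group code follows by taking expectations in (9).

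To attain $\Phi(\gamma_*)$, we use an estimator in the style of augmented inverse-probability weighting [13]. For large instances, $md\le N-1$. Client $i$ divides the $md$ clients following it in cyclic order into $m$ groups of size $d$. It shares its data with these groups by the balanced rule with $r=1$.

A responding client $i$ sends $R_i/q+\alpha U_i$ and, separately, the gradient sum of each block it has received. Let $w_{ik}$ be the weights from (7) for the groups of client $i$. The server outputs $\sum_i\hat G_i$, where
$$\hat G_i=I_i\Big(\frac{R_i}q+\alpha U_i\Big)+(1-I_i)\,\alpha\sum_kw_{ik}U_{ik}.$$
Then
$$\hat G_i-G_i=\Big(\frac{I_i}q-1\Big)R_i+(1-I_i)\,\alpha\sum_k(w_{ik}-1)U_{ik}.$$
The $w_{ik}$ have mean one and are independent of $I_i$, so the two terms are centered and uncorrelated. In particular, the estimator is unbiased.

Given the placement and the straggling pattern, the errors of different clients are linear functions of independent centered Gaussian vectors. Their cross terms therefore vanish in the risk. By Lemmas 1 and 2 and (15),
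$$\mathcal R=\rho_1\Big[(1-\lambda)^2Q_0+\lambda^2\frac{1-c}cW_0\Big]+p\alpha^2\Big[\rho_{md}\,\mathbb E\sum_iU_i^2+\Big(1-\frac1m\Big)\kappa_m(p^d)\,cW_0\Big].$$
Here $\mathbb E\sum_iU_i^2=c^2Q_0+c(1-c)W_0\le cQ_0$, and $\kappa_m(p^d)\to\rho_d$. Hence
$$\mathcal R=\rho_1\big[(1-\lambda)^2Q_0+\lambda^2(\gamma_*+o(1))W_0\big].$$
Taking $\lambda=Q_0/(Q_0+\gamma_*W_0)$ gives $(1+o(1))\Phi(\gamma_*)$, which matches part (b). ∎

## Appendix D: Proof of Corollary 2

Fix the split and the offline phase. Each code has the form $\hat g(\beta)=\sum_jz_jg_j(\beta)$, with bounded coefficients that do not depend on $\beta$. Hence there is a constant $\Lambda$ such that $\|\hat g(\beta)-\hat g(\beta^*)\|\le\Lambda\|\beta-\beta^*\|$ for every straggling pattern.

Put $a_t=\mathbb E\|\beta_t-\beta^*\|^2$ and $v^*=\mathbb E\|\hat g(\beta^*)\|^2$. Since $g(\beta^*)=0$, the number $v^*$ is the variance at $\beta^*$. For $\delta\in(0,1)$, unbiasedness and strong convexity give
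$$a_{t+1}\le\Big(1-\frac2t+\frac{(1+1/\delta)\Lambda^2}{\mu^2t^2}\Big)a_t+\frac{(1+\delta)v^*}{\mu^2t^2}.$$

Chung's lemma [14] states that if $a_t\ge0$ and $a_{t+1}\le(1-A/t)a_t+B/t^2$ for all large $t$, with $A>1$, then $\limsup_t ta_t\le B/(A-1)$. Applying it with $A=2-\delta$ and letting $\delta\to0$ gives $\limsup_t ta_t\le v^*/\mu^2$.

There are finitely many splits and offline outcomes, and $\beta^*$ does not depend on them. Averaging over them proves the corollary. ∎
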